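# Algorithmic Collusion with Independent Private Signals

Claude

*Autonomous unpublished manuscript*

### A Strict Finite-Recall Folk Theorem for the Prisoner's Dilemma

**Abstract.** We ask how far the Folk Theorem for learning agents extends beyond perfect and public monitoring. We consider any two-player prisoner's dilemma in which each player sees the opponent's action through an independent, full-support channel that is informative but arbitrarily noisy. For a suitable recall length and sufficiently patient players, every feasible and individually rational payoff vector is approximated by a pure profile that is a strict equilibrium among strategies of that recall. Projected gradient learning started near such a profile converges to its equivalence class with high probability. No public signal, correlation device, cheap talk or mixed strategy is used. If strategies may also depend on the date, permanent defection is the only pure strict equilibrium outcome.

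## 1 Introduction

Competing algorithms rarely see the same data. Each typically receives its own noisy indication of what its rival did, and cannot tell what the rival has observed. It is natural to hope that this lack of common information limits their ability to collude.

Ashkenazi-Golan, Mergoni Cecchelli, Plumb and Possnig (2024) show that strict finite-recall equilibria attract reinforcement learners. They deduce a Folk Theorem under perfect monitoring and, in a revised version, under public monitoring. For private monitoring they give an example with nearly accurate signals, and leave the set of learnable payoffs undetermined.

There is good reason to expect this set to be small when signals are conditionally independent. At the first moment a player reacts to a signal, that signal tells her nothing about her opponent, so she cannot strictly prefer to react (Matsushima, 1991). The known Folk Theorems for this setting rely on exact indifference, which local convergence results for strict equilibria do not cover.

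We show that, in the prisoner's dilemma, the set is as large as it could be. For any level of noise short of complete uninformativeness, strict finite-recall equilibria of patient players approximate all feasible and individually rational payoffs (Theorem 4.1). These equilibria locally attract projected gradient learning (Theorem 5.1).

The construction has three ingredients. First, each player uses her own actions as working memory for a small circuit, which audits the opponent's play, including the opponent's circuit. Second, each player occasionally plays the parity of a long list of bits that she has written earlier. Noise hides this parity, so the opponent has something to learn from his signal and can be strictly rewarded for recording it honestly. Third, the few decisions near the start that cannot be rewarded in this way are taken at recall histories that recur later, when they can.

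### 1.1 Relation to the Literature

The closest Folk Theorem is that of Matsushima (2004), for the prisoner's dilemma with conditionally independent signals. Sugaya (2022) treats general games and signal structures. Both rely on indifference, in the tradition of Piccione (2002) and Ely and Välimäki (2002). We borrow from this line the idea that a player reviews her opponent and controls his continuation value through a binary mode.

Mailath and Olszewski (2011) obtain essentially strict bounded-recall equilibria under almost perfect, almost public monitoring. Hörner and Olszewski (2009) study bounded recall under public and almost public monitoring. McLean, Obara and Postlewaite (2023) obtain strictness using communication. Phelan and Skrzypacz (2012) and Compte and Postlewaite (2015) study particular finite-state strategies under private monitoring, using correlated initial states or restricted strategy sets evaluated in the long run. Our third ingredient is close in spirit to these last two papers. Negative results include Matsushima (1991), Pęski (2012) and Cavounidis et al. (2025).

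To our knowledge, Theorem 4.1 is the first Folk Theorem in strict finite-recall equilibria for independent private signals of arbitrary fixed accuracy.

Several other ideas have precedents. Testing a monitor by secret actions appears in Rahman (2012), and hiding a parity behind noise goes back to Wyner (1975). Encoding information in recent play is used by Barlo, Carmona and Sabourian (2016). The self-checking design is inspired by Gács (2001). The passage from strictness to learning follows Giannou et al. (2022) and Ashkenazi-Golan et al. (2024).

## 2 The Game Model

There are two players, written $i$ (she) and $j$ (he). Each chooses $0$ (defect) or $1$ (cooperate). Rewards $R_i(a_i,a_j)$ need not be symmetric, and satisfy
$$R_i(0,a)>R_i(1,a)\quad(a=0,1),\qquad R_i(1,1)>R_i(0,0)=0 .$$
Let $\tilde W$ be the set of vectors $u$ in the convex hull of the reward vectors with $u_1,u_2>0$.

### 2.1 The Repeated Game

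After each period, player $i$ observes a signal $z_i$ from a finite set, drawn from $q_i(\cdot\mid a_j)$. Throughout, we assume that:

- the two signals are independent given the actions;
- $q_i(z\mid a)>0$ for all $z$ and $a$;
- $q_i(\cdot\mid0)\ne q_i(\cdot\mid1)$.

A player observes only her own actions and signals. Her *window* is the list of these over the last $\ell$ periods, or over all past periods if there are fewer than $\ell$. A pure $\ell$-recall strategy maps windows to actions. We also allow mixtures of pure strategies, and behavioural strategies, which map windows to lotteries. Payoffs are
$$V_i(\pi)=(1-\delta)\,\mathbb E_\pi\sum_{t\ge1}\delta^{t-1}R_i(a^t).$$

## 3 Solution Concepts

We use the solution concept of Ashkenazi-Golan et al. (2024). Given a pure profile $\pi^*$, a strategy $\pi_i$ is *equivalent* to $\pi_i^*$ if it surely agrees with $\pi_i^*$ at every window that has positive probability under $\pi^*$. Let $\Psi(\pi^*)$ be the set of profiles of equivalent strategies.

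**Definition 3.1.** A pure $\ell$-recall profile $\pi^*$ is an *$\ell$-recall strict equilibrium* if $V_i(\pi_i,\pi_j^*)<V_i(\pi^*)$ for each $i$ and each $\ell$-recall strategy $\pi_i$, pure, mixed or behavioural, that is not equivalent to $\pi_i^*$.

## 4 Main Results: Private Monitoring

All proofs are in Appendix A.

**Theorem 4.1.** *Fix a game and signals as in Section 2. For every $\varepsilon>0$ there are $\ell\in\mathbb N$ and $\delta^*<1$ with the following property. For every $u\in\tilde W$ there is a pure profile $\pi^*$ that, for all $\delta\in(\delta^*,1)$, is an $\ell$-recall strict equilibrium with $\|V(\pi^*)-u\|_\infty\le\varepsilon$.*

The payoff set cannot be enlarged. Permanent defection guarantees $0$, so every equilibrium payoff vector lies in the closure of $\tilde W$.

Nor can the players be given a calendar. The next statement is Matsushima's (1991) argument, adapted to our setting.

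**Proposition 4.2.** *Suppose that strategies may depend on the date as well as on the window. For every $\ell\le\infty$ and $\delta\in(0,1)$, both players always defect in every pure strict equilibrium.*

## 5 Gradient Learning: Dynamics and Results

Let $\Pi^\ell$ be the product of the two simplices of mixtures over pure $\ell$-recall strategies. Let $v(\pi)$ collect the gradients $\nabla_{\pi_i}V_i(\pi)$. Projected gradient learning, the case $q=0$ of the $q$-replicator dynamics, is
$$\pi_{t+1}=\operatorname{proj}_{\Pi^\ell}(\pi_t+\gamma t^{-p}\hat v_t),\qquad t\ge1 .$$
Given the past, the estimate $\hat v_t$ of $v(\pi_t)$ has bias $O(t^{-s_1})$ and variance $O(t^{2s_2})$. We assume $s_1,s_2>0$, $p\le1$, $p+s_1>1$ and $p-s_2>1/2$.

**Theorem 5.1.** *Let $\pi^*$ and $\delta$ be as in Theorem 4.1. For every $\eta>0$ there is a neighbourhood $\mathcal U$ of $\pi^*$ such that, for $\pi_1\in\mathcal U$ and all small enough $\gamma>0$, with probability at least $1-\eta$,*
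$$\operatorname{dist}(\pi_t,\Psi(\pi^*))\to0\quad\text{and}\quad V(\pi_t)\to V(\pi^*).$$

## 6 Remarks

**On the role of finite recall.** The bound on the deviator's recall is used only to handle a first deviation shortly after period $\ell$. Every other estimate holds against a deviator with perfect recall.

**On robustness.** For fixed $\delta$, strictness against pure strategies, and hence against their mixtures, is a finite list of strict inequalities. These survive any sufficiently small change in the monitoring, including changes that correlate the signals. So does Theorem 5.1.

## 7 Directions for Future Work

Our recall length is large, and we do not know how it must grow with the noise. General stage games and more players would require a different way of controlling continuation values. Our learning result is local and concerns projected gradient learning only. We make no claim about $Q$-learning.

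## 8 Conclusion

In the prisoner's dilemma, making informative signals private, independent and very noisy does not shrink the set of payoffs that patient gradient learners with suitable recall can approximately sustain.

## A Proofs

### A.1 The construction

Fix $u\in\tilde W$. Put $\zeta=\frac12\min\{\varepsilon,u_1,u_2\}$ and $\bar u_i=u_i-\zeta$. Let $n$ be a large power of $4$, and set
$$M=\sqrt n,\quad L=(\log_2n)^2,\quad K=(\log_2n)^3,\quad T=16M+n,\quad \ell=2T+8M .$$
Asymptotic notation refers to $n\to\infty$. Implied constants may depend on the game, the signals, $u$ and $\varepsilon$, but not on $\delta$, the date or any strategy.

Choose $\lambda_i$ strictly between the extreme values of $q_i(z\mid1)/q_i(z\mid0)$ and different from all its values. Player $i$'s *bit* $y_i$ in a period is $1$ if this ratio exceeds $\lambda_i$, and $0$ otherwise. Write $p_i(a)=\mathbb P(y_i=1\mid a_j=a)$, so that $0<p_i(0)<p_i(1)<1$. Put $g_i(1)=1$ and $g_i(0)=-\lambda_i$.

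**Rounds and cells.** Time is divided into rounds of $T$ periods. A round consists of $8M$ empty periods, then $M$ *work cells* of eight periods each, then $n$ *main cells* of one period each.

In a work cell, the first four periods belong to player 1 and the last four to player 2. Main cells belong to both. A period that does not belong to a player is *idle* for her, and she is to play $0$ there.

In a work cell, a player writes $1$ as $1001$ and $0$ as $0110$. The cell's *value* is the bit whose codeword is closer to her four actions, with ties resolved as $0$. Changing one action of a codeword preserves the value.

Assign an action profile $\alpha(c)$ to each main cell, constant on each of at most four intervals, so that the total reward vector is $nu+O(1)$.

**Addresses.** In each player's *wiring*, every work cell has two *parents*, which are two other, distinct work cells.

An *address* $\theta$ is a string of $1+\log_2n$ bits. If it starts with $0$, the next $\log_2M$ bits name a work cell. Otherwise the remaining bits name a main cell. A uniform address names $c$ with probability $1/w(c)$, where $w(c)$ is $2M$ or $2n$ respectively.

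If $\theta$ names a work cell, let $\Lambda_i(\theta,1),\dots,\Lambda_i(\theta,12)$ be $i$'s periods in that cell, its first parent and its second parent, in her wiring. If $\theta$ names a main cell, all twelve equal that cell's period.

**Digests.** Below we designate two disjoint sets of work cells, the *sources* and the *header*. A *coin* of player $j$ is his bit in $i$'s first period of a source. His *digest* $X_j^k$ is the following function of his bits in round $k$.

- Two *keys*, each a list of $L$ coins.
- *Fair bits*, each the parity of $K$ further coins, with no coin used twice. They form:
  - an *audit address* $\sigma_0^k$;
  - *review addresses* $\sigma_1^k,\dots,\sigma_K^k$, each an implicit $1$ followed by $\log_2n$ fair bits;
  - a number $U^k\in[0,1)$ with $K$ binary digits;
  - a *pointer* $(\theta,r)$, where $\theta$ is an address and $r\in\{0,\dots,15\}$.
- *Samples*: his bits at $\Lambda_i(\sigma_l^k,r)$, for $0\le l\le K$ and $1\le r\le12$.
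- *Header bits*: his bits in all of $i$'s periods in the header.

Let $\tau_j^k$ be the pointer of $X_j^{k-3}$, and $e_j^k$ the parity of its first key. Let $\xi_j^k$ be $+1$ or $-1$ according as the second key of $X_j^{k-2}$ is even or odd. For rounds $k\le0$, all bits and cell values are taken to be $0$.

**The prescribed word.** Each player has a *mode* $m^k\in\{0,1\}$ in round $k$. Her work cells in that round are, in order:

1. *Constants*, of value $1$: ten cells, followed by the sources.
2. *Carriers*, each copying the value of its first parent in round $k-1$. They hold $X^{k-3},\dots,X^{k-7}$, $m^{k-1}$ and $m^{k-2}$, with one cell per bit.
3. *Fixed readers*, recording her coins and header bits from round $k-2$. A reader's first parent is the cell that it reads. Thus $i$'s reader $c$ records her bit at $\Lambda_j(\theta,r(c))$, where $\theta$ names $c$ and $r(c)\in\{5,\dots,8\}$.
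4. *Gates*, each the NAND of its two parents, which are earlier cells. They compute the fair bits of $X^{k-2}$, adding one coin at a time with four gates.
5. *Sampling readers* $c_{l,r}$, recording the samples of $X^{k-2}$ at the addresses computed in part 4.
6. Further gates computing $m^k$ by rule (3) below, padded with gates whose parents are constants. The last cell, the *mode cell*, holds $m^k$.

Parts 1–5 have $(\log n)^{O(1)}$ cells and are wired identically for the two players. Unspecified parents are arbitrary. The header consists of the readers of the keys, the outputs of part 4, the sampling readers and the mode cell.

In main cell $c$, player $i$ plays $m_i^k\alpha_i(c)$.

There is one exception to these instructions. If $\tau_i^k=(\theta,r)$ with $1\le r\le12$, then $\Lambda_i(\theta,r)$ is her *test period* in round $k$, and there she plays $e_i^k$ instead. She takes this pointer and key from her header of round $k-1$.

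This defines a *prescribed word* for round $k$ from her actual cell values in round $k-1$ and her bits in round $k-2$, even after deviations. She *complies* if she always plays it. Let $D_k$ be the event that $i$ does not play her prescribed word in round $k$.

**Two scores.** It remains to define $j$'s mode, which serves to reward $i$. Put $b_i=R_i(0,1)$. The first score is
$$\begin{aligned}Y_0^k={}&(i\text{'s total reward in the main cells})+R_i(1,0)\cdot(\text{number of 1s in her work periods})\\&+b_i\,e_j^k\,\mathbf 1\{j\text{'s test period is in a work cell}\}.\end{aligned}\tag{1}$$

Call a cell of $i$ *admissible* in the following cases.

- It does not contain her test period. It is either a work cell holding a codeword, or a main cell holding $\alpha_i(c)$ times the value of her mode cell.
- It contains her test period, and she plays the prescribed parity there. If it is a work cell, the other three actions agree with a codeword.

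Let $P^k$ be the number of her inadmissible cells, plus the number of constants, gates and (for $k\ge2$) carriers whose value breaks its rule. Let $N^k$ be the number of her carriers and readers of value $1$.

Write $\operatorname{val}(c)$ for her values in round $k$, and $\tilde\sigma_l$ for the addresses displayed in her header. With $e=e_j^{k-2}$ and $Z(\tau)=\mathbf 1\{\tau_j^{k-2}=\tau\}\,g_i(e)$, put
$$F^k=\sum_{c\text{ fixed reader}}\ \sum_{\theta\text{ naming }c}Z(\theta,r(c))\big(\operatorname{val}(c)-p_i(e)\big),$$
$$S^k=\sum_{l,r}Z(\tilde\sigma_l,r)\big(\operatorname{val}(c_{l,r})-p_i(e)\big).$$
The second score is
$$B^k=-P^k-\xi_j^kN^k+F^k+\frac\mu n\,S^k .\tag{2}$$
Here $\mu=n^{-C_1}$, where the constant $C_1>0$ comes from Lemma A.3 and depends only on the signal distributions.

**Estimating the scores.** For a function $\phi$ of $i$'s actions in distinct periods, let $\hat\phi$ be its multilinear extension evaluated at the numbers
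$$\frac{y_j-p_j(0)}{p_j(1)-p_j(0)}$$
for those periods. This is unbiased when the bits are independent given the actions. Let $c^k$ be the cell named by $j$'s audit address $\sigma_0^k$. He estimates three kinds of expression.

1. A function $\phi$ of the header in round $k$ is estimated by $\hat\phi$.
2. Suppose $\phi_c$ depends on $c$ and its parents in round $k$ or, for a main cell, on $c$ and the mode cell. Then $\sum_c\phi_c$ is estimated by $w(c^k)\hat\phi_{c^k}$.
3. Suppose in addition that $\psi_c$ depends on the header in round $k-1$. Then $\sum_c\psi_c\phi_c$ is estimated by
$$2\cdot\mathbf 1\{U^{k-1}\ge\tfrac12\}\,w(c^k)\,\hat\psi_{c^k}\hat\phi_{c^k}.$$
If $\psi_c$ depends instead on the first parent of $c$ in round $k-1$, there is a further factor $w(c^k)\mathbf 1\{c^{k-1}=c^k\}$.

Since $U^0=0$, estimates of the third kind vanish in round 1, as they should.

The terms of $S^k$ are of the first kind. The carrier faults are a sum of two expressions of the third kind. To count inadmissible cells, first count as if there were no test period, which is of the second kind. Then add a correction of the third kind for each index $r$ and each parity. In this correction, $\psi_c$ indicates that the previous header displays that index, that parity and a pointer address naming $c$, and $\phi_c$ is the resulting change in the count. All other terms of (2) are of the second kind.

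This defines $\hat B^k$. Equality of strings is a product of one-cell indicators, and a parity indicator has the form $\frac12(1\pm\prod(1-2\operatorname{val}))$. Hence each $\phi$ or $\psi$ is a sum of $O(1)$ products, each with $O(L)$ bounded factors that depend on disjoint sets of $O(1)$ periods. It follows that $|\hat B^k|\le e^{C_2L}$ for a constant $C_2$. Put $\kappa=e^{-C_2L}$.

To form $\hat Y^k$, estimate the first term of (1) by $n/K$ times the sum of the estimated rewards at the review addresses. Player $j$ recovers his own actions there from $m_j^k$, $\tau_j^k$ and $e_j^k$. The second term is of the second kind, with an estimate of size $O(M)$. He knows the third term.

**The mode rule.** Choose a constant $H\ge\zeta$ so large that the fraction below always has absolute value at most $1/4$. Put $\rho=\zeta/(2H)$ and
$$x^k=m_j^k+\frac{n\bar u_i-\hat Y^k+\kappa\hat B^k}{Hn},\qquad m_j^{k+2}=\mathbf 1\big\{U^k\ge\max(\rho,1-x^k)\big\},\tag{3}$$
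where $x^k$ is computed to within $2^{-K}$. Note that $U^k<\rho$ forces mode $0$. In particular, $m_j^1=m_j^2=0$.

The circuit for (3) reads only the following, all available in round $k+2$:

- $m_j^k$, $\tau_j^k$ and $\tau_j^{k-2}$;
- the keys defining $e_j^k$, $e_j^{k-2}$ and $\xi_j^k$;
- $X_j^{k-1}$ and $X_j^k$, without their keys and pointers.

The definition is not circular. The circuit needs the type of a named cell and, for a fixed reader, the index $r(c)$. These come from a table for parts 1–5, since every other work cell is a gate. It never needs to know which cells are the parents, because the sampling readers have already fetched the relevant bits.

The circuit performs $(\log n)^{O(1)}$ arithmetic operations on numbers of $O(K)$ digits, so it has $(\log n)^{O(1)}$ gates. For large $n$ it therefore fits in part 6.

### A.2 Recall

**Lemma A.1.** *Compliance is implemented by a pure $\ell$-recall strategy $\pi_i^*$.*

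*Proof.* A short window reveals the date. We show that a full window of a complying player reveals her position in the round.

Call $t$ a *start* if her previous 100 actions are $0$ and her 80 actions from $t$ differ from $(10010000)^{10}$ in at most one place. Her first work period $s$ in each round is a start.

Conversely, let $t$ be a start. Between consecutive blocks of work cells her action changes at most seven times. So the 80 periods meet such a block, and we let $s$ be her first period in it. She plays at least one $1$ in every work cell, so $t\le s+3$. If $t\le s-4$, there are mismatches at the idle periods $t$ and $t+3$. If $0<|t-s|\le3$, the shifted pattern gives at least nine mismatches, of which her test period removes at most one. Hence $t=s$.

Every full window contains a start together with these 180 periods. It also contains the previous round. While the work cells of round $k$ are being played, it contains all cells of round $k-2$, because $\ell=2T+8M$. So it determines the prescribed action. At windows that never arise under compliance, let her play $0$. ∎

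By full support, $j$ complies under $\pi_j^*$ whatever $i$ does. In Sections A.3–A.5, $j$ complies and $i$ uses an arbitrary strategy, with unrestricted recall.

### A.3 Randomness and beliefs

Let $\mathcal G_k$ be generated by all actions through round $k$, $i$'s signals through round $k$, and $j$'s signals through round $k-2$. The signals of $j$ in rounds $k-1$ and $k$ affect no action through round $k$. Given $\mathcal G_k$, they are therefore independent, with laws $q_j(\cdot\mid a_i^t)$.

An *ideal digest* is defined like a digest, except that its fair bits are uniform and independent of each other and of all signals.

**Lemma A.2.** *Suppose a player's signals in a round are drawn independently given a fixed word of the opponent. Then the digest is within $e^{-\Omega(K)}$ of the ideal digest in total variation. This also holds jointly with the bit of any one fixed period.*

*Proof.* There are $f=O(K\log n)$ fair bits. Fix a value for them. It determines the sampled periods, at most three of which supply coins.

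Condition on all bits except those coins of the fair bits that are neither sampled nor in the additional period. Each fair bit still involves at least $K-4$ independent coins of its own, with probabilities bounded away from $0$ and $1$. Its bias is thus $e^{-\Omega(K)}$. The fixed value therefore has conditional probability $2^{-f}(1\pm e^{-\Omega(K)})$, against $2^{-f}$ in the ideal case. All other recorded bits are determined by the conditioning. ∎

Call $f_k$ *local* if it is a function of the actions and signals in rounds $k-3,\dots,k$, and this function does not depend on $i$'s strategy.

**Lemma A.3.** *The following hold for a suitable $C_1$ and large $n$.*

*(a) Let $k\ge4$, and let $h$ be $i$'s private history at the end of part 5 of round $k+2$. Let $\tau=(\theta,r)$ with $1\le r\le12$, and let $y$ be her bit at $\Lambda_j(\tau)$ in round $k$. Then*
$$(2y-1)\,\mathbb E\big[\mathbf 1\{\tau_j^k=\tau\}\,g_i(e_j^k)\mid h\big]\ge\mu .$$

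*(b) For $k\ge3$, $\mathbb E[\xi_j^kN^k]$ is the expectation of a local function of size $e^{-\Omega(L)}$.*

*Proof.* Given $i$'s history, the probability of a sequence of bits of $j$ is proportional to
$$\prod_t\mathbb P(y_j^t\mid a_i^t)\,q_i(z_i^t\mid a_j^t),\tag{4}$$
where $j$'s actions are functions of his bits. Every factor is bounded below by a positive constant.

(a) Select the following coins of $j$ from round $k-3$:

- all unsampled coins of the first key, of which there are at least $L-3$;
- for each bit of the pointer, its last unsampled coin, which is among its last four.

The selection depends only on the audit address, which uses different coins. Condition on $h$ and on all unselected bits of $j$.

Neither this key nor this pointer enters a mode circuit before part 6 of round $k+2$. Apart from the test period of round $k$, each selected coin has therefore affected only its own group of $O(1)$ cells: a reader, at most sixteen gates, and three carriers.

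The settings of the selected pointer coins correspond bijectively to the $32n$ pointers. Passing from one setting to another changes $O(\log n)$ factors of (4). So $\tau_j^k=\tau$ has conditional probability at least $n^{-O(1)}$.

Condition on this event too, and let $z$ be $i$'s signal in the test period. By (4), the law of the selected key coins is a product measure with bounded odds, reweighted by $q_i(z\mid e_j^k)$. Under the product measure, the parity has bias $e^{-\Omega(L)}$. The conditional mean of $g_i(e_j^k)$ is therefore
$$\frac{q_i(z\mid1)-\lambda_iq_i(z\mid0)}{q_i(z\mid1)+q_i(z\mid0)}+o(1).$$
This has the sign of $2y-1$ and is bounded away from zero. Averaging proves (a). The constants involve only the signal distributions.

(b) Condition on $i$'s history through round $k$, which fixes $N^k\le M$. Condition also on all bits of $j$ through that round, except the unsampled coins of the second key in round $k-2$.

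Each of these coins has affected only its own reader. By (4) they are independent with bounded odds, so $\xi_j^k$ has conditional mean of size $e^{-\Omega(L)}$. This mean is determined by the sampled coins, $i$'s actions at the sources, her signals at those readers, and the location of $j$'s test period. It is therefore local. ∎

### A.4 Incentives within a round

Let $Y^k$ be $i$'s undiscounted total reward in round $k$, and put $\omega=\kappa\mu^2/n$. For $k\notin\{3,4,5\}$, let $D_k'=D_k$. For $k\in\{3,4,5\}$, let $D_k'$ be the event that she plays $1$ in an idle period of round $k$.

**Lemma A.4.** *There are numbers $A_k=n\bar u_i+O(M)$ and local functions $f_k$ of size $o(\omega)$ such that, for every strategy of $i$,*
$$\mathbb E\big[Y^k+Hn(m_j^{k+2}-m_j^k)\big]\le A_k+\mathbb Ef_k-\omega\,\mathbb P(D_k'),$$
*with equality if she complies.*

*Proof.* **Part One: stage rewards.** Let $\chi^k$ be the codeword bit displaced by $j$'s test period, or $0$ if he has no test period in a work cell. Each codeword contains two 1s. So if $i$ plays $0$ in her idle periods, then
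$$Y^k=Y_0^k+b_i(2M-\chi^k).\tag{5}$$
Each $1$ in an idle period lowers the left side, relative to the right, by at least a positive constant.

For $k\le3$ we have $\chi^k=0$. For $k\ge4$, condition on $\mathcal G_{k-2}$ and replace $X_j^{k-3}$ by an ideal digest. The pointer $\tau_j^k$ is then uniform, and independent of the values of all $j$'s cells in round $k$ other than its own carriers.

For any of those other cells, the four positions are equally likely to be tested, and their bits sum to $2$. The carriers' values are fixed functions of the pointer. So the ideal mean of $\chi^k$ is a constant. By Lemma A.2, the true conditional mean differs from it by $e^{-\Omega(K)}$. The difference is local, being determined by $i$'s actions in rounds $k-3$ and $k-2$ and $j$'s values in round $k-2$.

**Part Two: the mode.** We claim that there is a local $f_k'$ of size $e^{-\Omega(K)}$ with
$$Hn\,\mathbb E[m_j^{k+2}-m_j^k\mid\mathcal G_k]\le n\bar u_i-Y_0^k+\kappa B^k+f_k',\tag{6}$$
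and that equality holds outside $D_k$.

By Lemma A.2, we may take $X_j^k$ and, if $k\ge2$, $X_j^{k-1}$ to be ideal. The estimates $\hat Y^k$ and $\hat B^k$ are then unbiased for $Y_0^k$ and $B^k$. Moreover, $U^k$ is independent of $x^k$. Up to $O(2^{-K})$, the probability of mode $1$ is thus the mean of $x^k$ truncated to $[0,1-\rho]$.

Apply Hoeffding's inequality first to the signals in the main cells, and then to the review addresses. With probability $1-e^{-\Omega(K)}$, the quantity $\hat Y^k-\kappa\hat B^k$ is within $\zeta n/4$ of $i$'s reward in the main cells. There are two cases.

- If $m_j^k=0$, that reward is at most $b_i$, whatever she plays. Since $\bar u_i\ge\zeta$, truncation has probability $e^{-\Omega(K)}$.
- If $m_j^k=1$, truncation can only lower $x^k$. Outside $D_k$, her reward in the main cells is at least $nu_i-O(1)$ in either of her modes, because defection is dominant. Hence $x^k\le1-\rho$ with probability $1-e^{-\Omega(K)}$.

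The conditional law used here is determined by $i$'s actions in rounds $k-1$ and $k$ and $j$'s values in round $k$. The indicator of $D_k$ is also local. Define $f_k'$ as the exact discrepancy outside $D_k$, and as the error bound on $D_k$. This proves (6).

**Part Three: the second score.** Let $E_k$ be the event that $i$ departs from her prescribed word in a period of round $k$ that is not idle. By induction along the cells, $E_k$ requires an inadmissible cell or a cell whose value breaks its rule. Here a sampling reader is judged by the displayed address.

We claim that there is a local $f_k''$ of size $e^{-\Omega(L)}$ with
$$\mathbb EB^k\le\mathbb Ef_k''-\frac{\mu^2}{n}\,\mathbb P(E_k)\,\mathbf 1\{k\notin\{3,4,5\}\},\tag{7}$$
and that equality holds under compliance.

For $k\le5$, the pointer $\tau_j^{k-2}$ has index $0$, so $F^k=S^k=0$. For $k\in\{3,4,5\}$, the claim then follows from Lemma A.3(b).

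For $k\le2$, we have $B^k=-P^k-N^k$, which vanishes under compliance. A faulty reader has value $1$, as does a faulty carrier in round 1. So $B^k\le-1$ on $E_k$, and $B^k\le0$ always.

Now let $k\ge6$. Lemma A.3(b) handles the term $\xi_j^kN^k$. Let $y(\tau)$ be $i$'s bit at $\Lambda_j(\tau)$ in round $k-2$. In every term of $F^k$ and $S^k$, write
$$\operatorname{val}-p_i(e)=\big(\operatorname{val}-y(\tau)\big)+\big(y(\tau)-p_i(e)\big).$$

The readers' values and the displayed addresses are determined by her history at the end of part 5. By Lemma A.3(a), the first brackets therefore contribute at most $-\mu\,\mathbb P(\text{a fixed reader is faulty})$ to $\mathbb EF^k$. They contribute at most $-\mu\,\mathbb P(I_k)$ to $\mathbb ES^k$, where $I_k$ is the event that a sampling reader is faulty.

The second brackets contribute $0$ to $\mathbb EF^k$. Indeed, $\tau_j^{k-2}$ and $e$ are fixed before round $k-2$, and $j$ plays $e$ in his test period.

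For the second brackets in $S^k$, replace the displayed addresses by the true addresses of $X_i^{k-2}$. This changes the sum by $O(K)$, and only on the event $J_k$ that $P^k>0$ or a fixed reader is faulty.

After the replacement, condition on the history before round $k-2$. It fixes $j$'s word in that round, so her signals there are independent. By Lemma A.2, each true address is independent of her bit in the test period, up to $e^{-\Omega(K)}$. The conditional mean is thus of size $e^{-\Omega(K)}$. It is local, being a function of $j$'s word.

Apart from the local terms, $\mathbb EB^k$ is therefore at most
$$-\mu\Big(1-\frac{O(K)}n\Big)\mathbb P(J_k)-\frac{\mu^2}n\,\mathbb P(I_k).$$
Since $E_k\subseteq I_k\cup J_k$, this gives (7). Under compliance no cell is faulty, so equality holds.

Combining Part One with (6) and (7) proves the lemma. The local errors have total size $e^{-\Omega(K)}+\kappa e^{-\Omega(L)}$, which is $o(\omega)$. ∎

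### A.5 Errors do not accumulate

Write $\mathbb E^*$ for expectation when both players comply.

**Lemma A.5.** *There is a constant $C_3$, independent of $n$, such that for all local functions with $|f_k|\le\varphi$ and all $\beta\in(0,1)$,*
$$\Big|\sum_k\beta^{k-1}(\mathbb Ef_k-\mathbb E^*f_k)\Big|\le C_3\,\varphi\sum_k\beta^{k-1}\mathbb P(D_k).$$

*Proof.* Take two histories ending just before round $k$, and let both players play their prescribed words from then on. We couple the two continuations round by round, separately for each player.

If the opponent's two words agree at all coin periods, give the player the same signal wherever the opponent's actions agree. Otherwise give her independent signals in the two copies.

Call a digest *good* if its pointer has index $0$, its audit address names a main cell, and $U<\rho$. This depends only on the coins. By Lemma A.2, all four digests of a round are good with conditional probability at least $(\rho/100)^4$.

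Suppose this happens in rounds $k,\dots,k+11$. Then, in turn:

1. In rounds $k+3,\dots,k+13$, all modes are $0$ and there are no test periods. So the copies agree at the sources and main cells.
2. Coins and samples agree in rounds $k+3,\dots,k+11$.
3. Headers agree in rounds $k+5,\dots,k+13$, so entire digests agree in rounds $k+5,\dots,k+11$.
4. Words and signals agree in rounds $k+12$ and $k+13$, and hence for ever.

Thus the probability that the copies differ at or after round $k+s$ decays geometrically in $s$, uniformly in $n$.

Now let $\pi^{(k)}$ follow $i$'s given strategy through round $k$, and play prescribed words afterwards. Plays under $\pi^{(k)}$ and $\pi^{(k-1)}$ can be coupled to coincide unless $D_k$ occurs. On $D_k$, use the coupling above from round $k+1$.

The two expectations of $f_{k+s}$ then differ by $O(\varphi\,\mathbb P(D_k)\nu^s)$, for a constant $\nu<1$. Those of earlier $f$'s are equal. Telescope over $k$ and sum over $s\ge0$. ∎

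### A.6 Proof of Theorem 4.1

Put $\beta=\delta^T$, and define
$$\Sigma=\sum_k\beta^{k-1}\mathbb P(D_k),\qquad \Sigma'=\sum_k\beta^{k-1}\mathbb P(D_k').$$

**Part One: summing over rounds.** Discounting within a round changes $Y^k$ by a local function of size $O(T^2(1-\delta))$. Since $m_j^1=m_j^2=0$,
$$\sum_k\beta^{k-1}(m_j^{k+2}-m_j^k)=(\beta^{-2}-1)\sum_k\beta^{k-1}m_j^k .$$
So the mode terms in Lemma A.4 also amount to local functions, of size at most $Hn(\beta^{-2}-1)$.

Fix $n$ large, and then take $\delta$ close enough to $1$. All local terms together then have size at most $\omega/(16C_3)$. Lemmas A.4 and A.5 give
$$\frac{V_i(\pi^*)-V_i(\pi_i,\pi_j^*)}{1-\delta}\ge\omega\Sigma'-\frac\omega{16}\Sigma .\tag{8}$$

**Part Two: rounds 3, 4 and 5.** Let $\pi_i$ now be a behavioural $\ell$-recall strategy, possibly pure. We show that $\Sigma\le8\Sigma'$.

Consider the windows that arise under compliance in periods $\ell<t\le5T$. Let $d$ be the largest probability with which $\pi_i$ departs from $\pi_i^*$ at one of them.

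The first $\ell$ periods consist of rounds 1 and 2 and the empty periods of round 3. Splitting according to the time of the first departure gives
$$\sum_{k=3}^5\mathbb P(D_k)\le3\sum_{k=1}^3\mathbb P(D_k')+15Td .\tag{9}$$

Choose a window attaining $d$, and a sequence of signals that produces it from the start of the game. Suppose that, from the beginning of some later round, $i$ receives bit $0$ for seven whole rounds and then receives this sequence.

If she plays her prescribed words meanwhile, the seven rounds set to zero all the digests and modes that she goes on to use. She then repeats her play from the start of the game. The chosen window has full length, so she meets exactly that window again, and departs with probability $d$.

Let $\underline q$ be the smallest signal probability. It follows that any twelve consecutive rounds contain a departure with probability at least $\underline q^{12T}d$. Applying this to rounds 6–17, 18–29 and so on gives
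$$\Sigma'\ge\underline q^{12T}d\sum_{s\ge1}\beta^{4+12s}\ge15Td$$
once $\delta$ is close enough to $1$. The threshold does not depend on $\pi_i$.

With $\beta^2\ge1/2$, inequality (9) now yields $\Sigma\le\Sigma'+6\Sigma'+\Sigma'=8\Sigma'$.

**Part Three: strictness and payoffs.** By (8), the loss from playing $\pi_i$ is at least $(1-\delta)\omega\Sigma/16$. This is positive unless $\Sigma=0$, in which case $\pi_i$ is equivalent to $\pi_i^*$. Mixtures of pure strategies follow by linearity. Hence $\pi^*$ is an $\ell$-recall strict equilibrium.

The equality case of Lemma A.4 gives
$$V_i(\pi^*)=\frac{1-\delta}{1-\delta^T}\big(n\bar u_i+O(M)\big).$$
As $\delta\to1$, the first factor tends to $1/T$. Since $n/T\to1$ and $|\bar u_i-u_i|\le\varepsilon/2$, the payoff is within $\varepsilon$ of $u_i$ for large $n$ and $\delta$ near $1$.

Finally, apply this result with $\varepsilon/2$ to the points of a finite $\varepsilon/2$-net of $\tilde W$, using the same $n$ for all of them. This gives a single $\ell$ and $\delta^*$. ∎

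### A.7 Proof of Proposition 4.2

Suppose that $t$ is the first period in which some player's action, say $i$'s, is not deterministic. Her first $t-1$ signals are then independent of $j$'s history before period $t$.

For each string $z$ of $t-1$ signals, let $\pi_i^z$ act as $\pi_i$ would if those signals had been $z$. This strategy is available, because the date tells her which entries of the window to replace. By independence,
$$V_i(\pi)=\sum_z\mathbb P(z)\,V_i(\pi_i^z,\pi_j).$$
Each $\pi_i^z$ has a deterministic action in period $t$, so none is equivalent to $\pi_i$. This contradicts strictness.

All actions are therefore deterministic. By full support, neither player reacts to any sequence of signals. Permanent defection is then strictly better than any other sequence of actions. ∎

### A.8 Proof of Theorem 5.1

By full support, pure strategies equivalent to $\pi_i^*$ generate the same play as $\pi_i^*$ against every opponent. So $\Psi(\pi^*)$ is a product of faces of the two simplices, and $V$ is constant on it.

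Write $\Delta(\pi)=\operatorname{dist}(\pi,\Psi(\pi^*))$. By strictness and continuity, there is $r>0$ such that, whenever $\Delta(\pi)<r$, these pure strategies beat all others against $\pi_j$ by a uniform margin.

Let $\pi'$ be the point of $\Psi(\pi^*)$ nearest to $\pi$. The total weight of $\pi$ on other pure strategies is at least $\Delta(\pi)/2$. Hence, for some $a>0$ and all $\pi$ with $\Delta(\pi)<r$,
$$\langle v(\pi),\pi-\pi'\rangle=\sum_i\big(V_i(\pi)-V_i(\pi_i',\pi_j)\big)\le-a\,\Delta(\pi).$$

Put $\Delta_t=\Delta(\pi_t)$. Projection is non-expansive, so while $\Delta_t<r$,
$$\mathbb E[\Delta_{t+1}^2\mid\text{past}]\le\Delta_t^2-2a\gamma t^{-p}\Delta_t+\epsilon_t .$$
Here $\epsilon_t=O(\gamma t^{-p-s_1}+\gamma^2t^{2s_2-2p})$ is deterministic, and $\sum_t\epsilon_t=O(\gamma)$. Therefore
$$\Delta_t^2+2a\gamma\sum_{s<t}s^{-p}\Delta_s+\sum_{s\ge t}\epsilon_s,$$
stopped when $\Delta_t\ge r$, is a non-negative supermartingale.

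The probability of stopping is at most $(\Delta_1^2+O(\gamma))/r^2$, which is below $\eta$ for small $\mathcal U$ and $\gamma$. If the process never stops, then almost surely $\Delta_t$ converges and $\sum_tt^{-p}\Delta_t<\infty$. Since $p\le1$, the limit is $0$. By continuity, $V(\pi_t)\to V(\pi^*)$. ∎
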